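\documentclass{article}
\usepackage[centering,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\xstar}{x^{\star}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\subscr}[2]{#1_{\textup{#2}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\linexp}{lin-exp}

\title{\bf Weakly Contracting Dynamics as Gradient Flows:\\ Lyapunov Functions, Input Gains and Explicit Discretization}
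\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies weakly contracting dynamics, that is, differential equations whose flow does not increase distances in a given norm. Such dynamics have no evident stability margin, and the convergence of their forward Euler discretization has been an open problem, even when the equilibrium is locally exponentially stable. We show that a uniform margin exists exactly when the norm has no $1$-complemented Euclidean plane. This covers all polyhedral norms and all weighted $\ell_p$ norms with $p\neq2$. In such a norm, whenever an equilibrium exists, the mean width of the forward orbit is a globally Lipschitz Lyapunov function that decays in proportion to the speed. Three consequences follow. Up to a change of time, the dynamics is a gradient flow in a metric uniformly equivalent to the Euclidean one. It has finite $L^1$ gain from disturbances to the residual. Every consistent explicit Runge--Kutta method converges globally, with a step size determined by the method, the norm and the Lipschitz constant alone, and the convergence is linear--exponential if the equilibrium is locally exponentially stable. In the Euclidean norm, by contrast, forward Euler can diverge for every step size. We therefore also give a necessary and sufficient condition, valid in every norm, for an individual system to have such a Lyapunov function, and we verify it for the proportional--integral proximal gradient dynamics.
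\end{abstract}

\section{Introduction}
We study dynamics of the form
\begin{equation}\label{eq:ode}
\dot x=F(x),\qquad x\in\R^n,
\end{equation}
whose flow is nonexpansive in some norm, together with their forward Euler discretization
\begin{equation}\label{eq:euler}
x_{k+1}=x_k+hF(x_k).
\end{equation}
These \emph{weakly contracting} dynamics include primal--dual flows for convex problems, cooperative systems that conserve mass, and many neural and network models.

Centorrino, Rossi, Bullo and Russo~\cite{CRBR} recently added to this list the proportional--integral proximal gradient dynamics (PI--PGD) for equality-constrained composite optimization. They show that it is globally weakly contracting, and that it converges linear--exponentially when it is also locally strongly contracting. They then observe that no convergence theorem for~\eqref{eq:euler} is available for dynamics with these two properties. Such a theorem is needed to turn a certificate of weak contraction into an algorithm.

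The difficulty is the lack of a margin. The distance to an equilibrium may stay constant while the state moves quickly, so it cannot absorb a discretization error, a delay or a disturbance. What is needed is a function $V$ with
\begin{equation}\label{eq:goal}
\operatorname{Lip}(V)\le C\qquad\text{and}\qquad \dot V\le-\norm{F(x)}\ \text{ along~\eqref{eq:ode}}.
\end{equation}
The harmonic oscillator has no such function. We prove that Euclidean planes, which make such oscillations possible, are the only obstruction.

\textit{Literature review:}
For strongly contracting Lipschitz dynamics, the map $x\mapsto x+hF(x)$ is a contraction for small $h$, but the general bound on $h$ tends to zero with the contraction rate~\cite{Bullo,DJPB}. For weak contraction in diagonally weighted $\ell_1$ and $\ell_\infty$ norms this map is nonexpansive, and convergence follows from the theory of Krasnosel'skii--Mann iterations~\cite{DJPB}. That argument fails already in the $\ell_4$ norm (see Section~\ref{sec:lp}). Linear--exponential convergence in continuous time was established in~\cite{CDGRB}.

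The limit sets of nonexpansive flows carry isometric motions~\cite{DS}. They are described in~\cite{JCB,DuS} for analytic fields in polyhedral norms, and in~\cite{DuS} for strictly convex norms and for planar systems. The geometric condition used here comes from Lyubich's work on linear contractions~\cite{Lyu}. Lemmens and van Gaans~\cite{LvG} showed that, in strictly convex spaces, it forces bounded orbits of nonexpansive maps to be asymptotically periodic. These results are qualitative and concern the unperturbed dynamics.

Mean width was introduced by Manselli and Pucci~\cite{MP} to bound the length of steepest descent curves, and was applied to Euclidean self-contracted curves in~\cite{DDDL}. Bounded self-contracted curves have finite length in every norm on $\R^n$~\cite{ST}. Trajectories of weakly contracting dynamics can spiral, however, and need not be self-contracted.

\textit{Contributions:}
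Our main result, Theorem~\ref{thm:main}, states that four properties of a norm are equivalent: it has no $1$-complemented Euclidean plane; all weakly contracting dynamics with an equilibrium satisfy~\eqref{eq:goal} with a common constant; they have a common $L^1$ gain; and their Euler discretizations converge with a common bound on step size and path length. We assume no smoothness or strict convexity of the norm, and no smoothness or error bound for $F$. The function $V$ is explicit, and it exhibits the dynamics as a gradient flow (Corollary~\ref{cor:gradient}).

The proof has two parts. Theorem~\ref{thm:width} shows, in every norm, that~\eqref{eq:goal} is equivalent to a much weaker-looking property of trajectories, which we call settling. Lemma~\ref{lem:rigid} is a rigidity result from which settling follows when there is no $1$-complemented Euclidean plane. The consequences for discretization are in Theorem~\ref{thm:disc}. In particular, for weighted $\ell_p$ norms in dimension $n\ge2$, the question in~\cite{CRBR} has a positive answer if and only if $p\ne2$. The PI--PGD is weakly contracting in a Euclidean norm, and we show that it settles nonetheless.

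\section{Mathematical Preliminaries}
We fix a norm $\norm{\cdot}$ on $\R^n$. Distances, diameters, Lipschitz constants and operator norms refer to it.

\paragraph{Norms and Logarithmic Norms.}
The dual norm is $\norm{\cdot}_*$, and $B_*$ is its closed unit ball. A vector $j\in B_*$ \emph{norms} $w$ if $j^\top w=\norm{w}$. The logarithmic norm of a matrix is $\mu(A):=\lim_{h\to0^+}(\norm{I+hA}-1)/h$. We write
\[
\mcS:=\{A\in\R^{n\times n}\mid \norm{A}\le1\}.
\]
This set is compact, convex and closed under products.

\begin{definition}[Complemented Euclidean plane]
A \emph{$1$-complemented Euclidean plane} is a two-dimensional subspace that is the range of a projection in $\mcS$, and on which $\norm{\cdot}$ is induced by an inner product.
\end{definition}

\paragraph{Lipschitz Maps.}
Locally Lipschitz maps are differentiable almost everywhere (a.e.). We use the \emph{weak continuity of minors}~\cite[Chapter~8]{Dac}: if maps with a common Lipschitz constant converge locally uniformly on an open set, then each minor of their Jacobians converges, as a distribution, to the same minor of the Jacobian of the limit. The minor of order zero is $1$ by convention.

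\subsection{Contraction Theory for Dynamical Systems}
\begin{definition}[Weakly contracting dynamics]
A locally Lipschitz map $F\colon\R^n\to\R^n$ is \emph{weakly contracting} if $\mu(DF(x))\le0$ for a.e.\ $x$.
\end{definition}
In this case the flow $\phi_t$ of~\eqref{eq:ode} is defined and nonexpansive for all $t\ge0$~\cite{Bullo,DJPB}. Hence every trajectory satisfies
\begin{equation}\label{eq:shift}
\norm{x(t'+s)-x(t')}\le\norm{x(t+s)-x(t)},\qquad 0\le t\le t',\quad s\ge0,
\end{equation}
and its speed $\norm{F(x(t))}$ is nonincreasing. We denote the set of equilibria by $\mcZ$. If $\mcZ\ne\emptyset$, all trajectories are bounded. As in~\cite{CDGRB,CRBR}, a \emph{linear--exponential} function is
\[
\linexp(t;q,\subscr{c}{lin},\subscr{c}{exp},\subscr{t}{cross}):=
\begin{cases}
q-\subscr{c}{lin}t & \text{if } t\le \subscr{t}{cross},\\
(q-\subscr{c}{lin}\subscr{t}{cross})\,\e^{-\subscr{c}{exp}(t-\subscr{t}{cross})} & \text{if } t>\subscr{t}{cross}.
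\end{cases}
\]

\section{A Lyapunov Function via the Mean Width of Orbits}
In this section the norm is arbitrary and $F$ is weakly contracting. We first make~\eqref{eq:goal} precise.

\begin{definition}[Potential]
Let $\mcZ\ne\emptyset$ and $C\ge1$. A \emph{$C$-potential} for $F$ is a $C$-Lipschitz function $V\colon\R^n\to\R_{\ge0}$ that vanishes on $\mcZ$ and satisfies
\[
V(\phi_t(x))\le V(x)-\int_0^t\norm{F(\phi_\tau(x))}\,d\tau\qquad\text{for all } x\in\R^n,\ t\ge0.
\]
\end{definition}
If $V$ is a $C$-potential, the trajectory from $x$ has length at most $V(x)$, so it converges to an equilibrium. Therefore
\begin{equation}\label{eq:sandwich}
\dist(x,\mcZ)\le V(x)\le C\dist(x,\mcZ).
\end{equation}
Moreover, every absolutely continuous curve $x(\cdot)$ satisfies
\begin{equation}\label{eq:diss}
\frac{d}{dt}V(x(t))\le-\norm{F(x(t))}+C\,\norm{\dot x(t)-F(x(t))}\qquad\text{for a.e. } t,
\end{equation}
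because $\norm{x(t+\tau)-\phi_\tau(x(t))}=\tau\norm{\dot x(t)-F(x(t))}+o(\tau)$ wherever $\dot x(t)$ exists.

The next property asks only that the last part of an arc be smaller than the whole arc.

\begin{definition}[Settling]
Let $M\ge2$ be an integer. We say that $F$ is \emph{$M$-settling} if, for every trajectory and every $T>0$,
\[
\diam x\bigl([T-T/M,\,T]\bigr)\le\tfrac12\diam x\bigl([0,T]\bigr).
\]
\end{definition}

\begin{lem}[Orbits lie in acute cones]\label{lem:cone}
There is $c=c(n,M)\in\left]0,1\right]$ with the following property. If $F$ is $M$-settling, then for every trajectory there is $p\in B_*$ such that
\[
p^\top\bigl(x(t)-x(0)\bigr)\ge c\,\norm{x(t)-x(0)}\qquad\text{for all } t\ge0.
\]
\end{lem}
\begin{proof}
We may assume that the trajectory is not constant. Let $w(t):=x(t)-x(0)$, $f(t):=\norm{w(t)}$ and $d(\tau,t):=\norm{x(\tau)-x(t)}$. By~\eqref{eq:shift}, we have $d(\tau,t)\le f(|\tau-t|)$.

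\paragraph{(i) Consequences of settling.}
Fix $T>0$ and let $D:=\diam x([0,T])$. By~\eqref{eq:shift}, $d(t,t+iT)\le Mf(T)$ for $t\ge0$ and $i=0,\dots,M$. Settling on $[0,MT]$ then gives
\[
D-2Mf(T)\le\diam x\bigl([(M-1)T,MT]\bigr)\le\tfrac12\bigl(D+2Mf(T)\bigr),
\]
so $D\le6Mf(T)$. Applying the settling property $i$ times gives $\diam x([T-M^{-i}T,T])\le2^{-i}D$. Choose $i$ with $2^i\ge24M$ and put $\eta:=M^{-i}$. For every $T>0$ we obtain
\begin{equation}\label{eq:turning}
f(\tau)\le6Mf(T)\ \text{ on } [0,T],\qquad d(\tau,T)\le\tfrac14f(T)\ \text{ on } [(1-\eta)T,T].
\end{equation}

\paragraph{(ii) The latest direction cannot be cancelled by earlier ones.}
Let $0<t_1<\dots<t_m$ be times with $f(t_i)>0$, and let $\alpha_i\ge0$ satisfy $\sum_i\alpha_i\le1$. Put $\nu_i:=\alpha_i/f(t_i)$ and $v:=\sum_i\nu_iw(t_i)$. We claim that
\begin{equation}\label{eq:last}
\alpha_m^2\le\frac{48M}{\eta}\,\norm{v}.
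\end{equation}
If $j$ norms $w(\tau)$, then $j^\top w(t_i)\ge f(\tau)-d(\tau,t_i)$. Hence, for every $\tau\ge0$,
\begin{align*}
f(\tau)\norm{v}&\ge\sum_i\nu_if(\tau)\bigl(f(\tau)-d(\tau,t_i)\bigr)\\
&\ge\frac12\sum_i\nu_i\bigl(f(\tau)^2-f(|\tau-t_i|)^2\bigr)+\frac12\sum_i\nu_i\bigl(f(\tau)-d(\tau,t_i)\bigr)^2.
\end{align*}
Integrate over $[0,t_k]$, multiply by $\nu_k$ and sum over $k$. The function $\Phi(t):=\int_0^tf(|\tau|)^2d\tau$ is odd, so the first sum on the last line contributes
\[
\frac12\sum_{i,k}\nu_i\nu_k\bigl(\Phi(t_k)-\Phi(t_i)-\Phi(t_k-t_i)\bigr)=0.
\]
(This is the classical formula for the invariant measure of a reflected random walk~\cite{Fel}.) In the second sum we keep only the term $i=k=m$. By~\eqref{eq:turning}, $f(\tau)-d(\tau,t_m)\ge f(t_m)/2$ on an interval of length $\eta t_m$, so this term is at least $\eta t_m\alpha_m^2/8$. Again by~\eqref{eq:turning}, the left-hand side contributes
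\[
\norm{v}\sum_k\nu_k\int_0^{t_k}f(\tau)\,d\tau\le6Mt_m\norm{v}.
\]
This proves~\eqref{eq:last}.

\paragraph{(iii) Separation.}
Let $v$ lie in the convex hull of the unit vectors $w(t)/f(t)$ with $f(t)>0$. By Carath\'eodory's theorem, $v$ has the form above with $m\le n+1$ and $\sum_i\alpha_i=1$. Define
\[
\delta_0:=\norm{v},\qquad \delta_{i+1}:=\delta_i+(48M\delta_i/\eta)^{1/2}.
\]
Delete the terms of $v$ one at a time, latest first. By~\eqref{eq:last} and induction, the sum that remains after $i$ deletions has norm at most $\delta_i$, and the next deleted weight is at most $\delta_{i+1}-\delta_i$. Thus $\delta_{n+1}\ge1$. Since $\delta_{n+1}$ is a continuous function of $\delta_0$ that vanishes at zero, we get $\norm{v}\ge c$ for some $c=c(n,M)>0$. Separating the convex hull from the open ball of radius $c$ yields $p$.
\end{proof}

When $\mcZ\neq\emptyset$, define
\begin{equation}\label{eq:width}
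W(x):=\frac{1}{\operatorname{vol}(B_*)}\int_{B_*}\ \sup_{t\ge0}\ \xi^\top\phi_t(x)\ d\xi .
\end{equation}
This is half the width of the forward orbit of $x$ along $\xi$, averaged over $\xi\in B_*$.

\begin{thm}[Settling is equivalent to having a potential]\label{thm:width}
Let $F$ be weakly contracting in an arbitrary norm, with $\mcZ\ne\emptyset$.
\begin{enumerate}
\item If $F$ is $M$-settling, then $CW$ is a $C$-potential, for a constant $C$ that depends only on $n$ and $M$.
\item If $F$ has a $C$-potential, then it is $M$-settling for every integer $M\ge2C$.
\end{enumerate}
\end{thm}
\begin{proof}
Denote the integrand in~\eqref{eq:width} by $\sigma(\xi,x)$. It is $1$-Lipschitz in $x$ and nonincreasing along trajectories. It is at least $\xi^\top x$, with equality if $x\in\mcZ$. Hence $W$ is $1$-Lipschitz, nonnegative, and zero on $\mcZ$.

Fix $x$ and $t>0$. Let $p$ be given by Lemma~\ref{lem:cone} for the trajectory that starts at $y:=\phi_t(x)$. The vectors $\xi$ with $\norm{\xi+p/2}_*\le c/4$ fill a fraction $(c/4)^n$ of $B_*$. Each of them satisfies
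\[
\xi^\top(\phi_\tau(y)-y)\le-\tfrac c4\norm{\phi_\tau(y)-y}\qquad\text{for all }\tau\ge0.
\]
It follows that $\sigma(\xi,y)=\xi^\top y$ and $\xi^\top F(y)\le-\frac c4\norm{F(y)}$. Since $x-y=-tF(y)+o(t)$, we obtain
\[
\sigma(\xi,x)-\sigma(\xi,y)\ge\xi^\top(x-y)\ge\tfrac c4\,t\,\norm{F(x)}-o(t),
\]
uniformly over these $\xi$. For all other $\xi$ the difference is nonnegative. Therefore
\[
W(x)-W(\phi_t(x))\ge(c/4)^{n+1}\,t\,\norm{F(x)}-o(t).
\]
Since $W$ is Lipschitz along trajectories, integration proves (i) with $C=(4/c)^{n+1}$.

For (ii), the arc $x([0,T])$ has length at most $V(x(0))-V(x(T))\le C\diam x([0,T])$. The speed is nonincreasing, so at most a fraction $1/M$ of this length is covered during $[T-T/M,T]$.
\end{proof}

Any system with a smooth strict Lyapunov function is a gradient system in some metric~\cite{BCF}. A potential gives uniform bounds on both the metric and the gradient.

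\begin{cor}[Gradient structure]\label{cor:gradient}
Let $F$ have a $C$-potential. Then on $\R^n\setminus\mcZ$ there are a smooth function $U$ and a continuous field $G$ of symmetric matrices such that
\[
F=-\norm{F}\,G\,\nabla U,\qquad \tfrac12\le\norm{\nabla U}_*\le2C,\qquad \beta^{-1}I\preceq G\preceq\beta I,
\]
where $\beta$ depends only on $C$ and the norm.
\end{cor}
\begin{proof}
The potential satisfies $\nabla V^\top F\le-\norm{F}$ a.e. Let $(\chi_i)_{i\ge1}$ be a smooth, locally finite partition of unity on $\R^n\setminus\mcZ$ with compact supports. Choose mollifications $V_i$ of $V$ so fine that, on the support of $\chi_i$,
\[
\nabla V_i^\top F\le-\tfrac34\norm{F},\qquad |V_i-V|\,\norm{\nabla\chi_i}_*\le2^{-i-2}.
\]
The function $U:=\sum_i\chi_iV_i$ has gradient $a=\sum_i\chi_i\nabla V_i+\sum_i(V_i-V)\nabla\chi_i$. With $v:=-F/\norm{F}$, we get $\norm{a}_*\le2C$ and $a^\top v\ge1/2$. The matrix
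\[
G:=\frac{vv^\top}{a^\top v}+I-\frac{aa^\top}{a^\top a}
\]
is positive definite and satisfies $Ga=v$. It depends continuously on $(a,v)$, which ranges in a fixed compact set.
\end{proof}

\section{Convergence of the Discretized Dynamics}
We allow variable steps and inexact evaluations of $F$. Forward Euler is the case $h_k=h$ and $v_k=F(x_k)$.

\begin{thm}[Global and linear--exponential convergence of explicit schemes]\label{thm:disc}
Let $F$ be weakly contracting and $\ell$-Lipschitz, with a $C$-potential. Consider
\[
x_{k+1}=x_k+h_kv_k,\qquad 0<h_k\le\frac1{10C\ell},\qquad \norm{v_k-F(x_k)}\le\frac{\norm{F(x_k)}}{10C},
\]
and assume that $t_k:=\sum_{i<k}h_i\to\infty$. Then, for every $x_0\in\R^n$:
\begin{enumerate}
\item the sequence $x_k$ converges to an equilibrium, and
\[
\sum_{k\ge0}\norm{x_{k+1}-x_k}\le3C\dist(x_0,\mcZ),\qquad \min_{i<k}\norm{F(x_i)}\le\frac{2C\dist(x_0,\mcZ)}{t_k};
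\]
\item if an equilibrium $\xstar$ is locally exponentially stable, choose $\tau,r>0$ such that $\norm{\phi_\tau(x)-\xstar}\le\frac12\norm{x-\xstar}$ whenever $\norm{x-\xstar}\le r$. Then
\[
\norm{x_k-\xstar}\le\linexp(t_k;q,\subscr{c}{lin},\subscr{c}{exp},\subscr{t}{cross}),
\]
with $q=C\norm{x_0-\xstar}$, $\subscr{c}{lin}=\frac r{4\tau}$, $\subscr{c}{exp}=\frac1{4\tau C}$ and $\subscr{t}{cross}=\max\{0,(q-Cr)/\subscr{c}{lin}\}$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $\eps:=1/(10C)\le0.1$. Then $\norm{v_k}\le1.1\norm{F(x_k)}$, and $\norm{F(x)-F(x_k)}\le1.1\eps\norm{F(x_k)}$ on the segment $x=x_k+tv_k$, $0\le t\le h_k$. Along this segment the right-hand side of~\eqref{eq:diss} is at most $-(1-1.1\eps-2.1C\eps)\norm{F(x_k)}$. Hence
\begin{equation}\label{eq:descent}
V(x_{k+1})\le V(x_k)-\tfrac12h_k\norm{F(x_k)}.
\end{equation}
By~\eqref{eq:sandwich}, $\sum_kh_k\norm{F(x_k)}\le2C\dist(x_0,\mcZ)$, which gives both bounds in (i). The sequence has finite length, so it converges. Its limit is an equilibrium because $\sum_kh_k=\infty$.

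For (ii), let $\norm{x-\xstar}>r$, and let $y$ be the point of the segment from $\xstar$ to $x$ at distance $r$ from $\xstar$. As in~\cite{CDGRB},
\[
\norm{\phi_\tau(x)-\xstar}\le\norm{x-y}+r/2=\norm{x-\xstar}-r/2.
\]
Consequently, for all $x$,
\[
\tau\norm{F(x)}\ge\norm{\phi_\tau(x)-x}\ge\tfrac12\min\{\norm{x-\xstar},r\}.
\]
In particular $\mcZ=\{\xstar\}$. Put $\theta(y):=\min\{y/C,r\}/(4\tau)$. By~\eqref{eq:sandwich} and~\eqref{eq:descent}, $V(x_{k+1})\le V(x_k)-h_k\theta(V(x_k))$. Since $\theta$ is nondecreasing, the right-hand side is at most the value at time $h_k$ of the solution of $\dot y=-\theta(y)$ started at $V(x_k)$. By induction, $V(x_k)$ is at most the value at time $t_k$ of the solution started at $q$. That solution is the stated linear--exponential function, and~\eqref{eq:sandwich} concludes the proof.
\end{proof}

The admissible step size does not depend on $x_0$, $\tau$ or $r$.

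\begin{rem}[Runge--Kutta methods]
Consider an explicit Runge--Kutta method whose weights sum to one. For $h\ell\le1$, its stages lie within $O(h\norm{F(x_k)})$ of $x_k$. Its increment therefore satisfies $\norm{v_k-F(x_k)}\le Kh\ell\norm{F(x_k)}$, where $K\ge1$ depends only on the method. Theorem~\ref{thm:disc} applies for $h\le1/(10CK\ell)$.
\end{rem}

\begin{rem}[Delays]
Consider $\dot x(t)=F(x(t-\tau(t)))$, with a measurable delay $0\le\tau(t)\le\bar\tau$ and constant initial history. The error $u:=\dot x-F(x)$ satisfies $\int_0^T\norm{u}\le\ell\bar\tau\int_0^T\norm{\dot x}$. If $(C+1)\ell\bar\tau\le1/2$, then~\eqref{eq:diss} shows that every solution has length at most $2C\dist(x(0),\mcZ)$ and converges to an equilibrium.
\end{rem}

\section{Characterization of the Norms with a Uniform Margin}
It remains to decide when settling is automatic. Failure of settling produces, in the limit, a bounded isometric motion on a nonexpansive retract of $\R^n$. This retract need not be convex or smooth, and the motion need not have a Lipschitz generator. The next lemma excludes such motions.

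Its proof averages a step of duration $s$ forward with a step of duration $s$ backward. The average acts like a slow diffusion, which forces its Jacobian, at some point, to be within $o(s)$ of the identity along the retract. In the absence of $1$-complemented Euclidean planes, the same must then hold for each of the two steps. Boundedness of the motion, on the other hand, forces their Jacobians to differ by order $s$.

\begin{lem}[Absence of bounded isometric motions]\label{lem:rigid}
Assume that there is no $1$-complemented Euclidean plane. Let $g_t\colon\R^n\to\R^n$, $t\in\R$, be nonexpansive maps, continuous in $t$, such that $g_{t+t'}=g_t\circ g_{t'}$ and $\sup_t\norm{g_t(0)}<\infty$. Then $g_t=g_0$ for all $t$.
\end{lem}
\begin{proof}
We write compositions as products. The map $R:=g_0$ is a retraction onto the closed set $K:=R(\R^n)$, and $g_t=Rg_t=g_tR$. Suppose that the open set
\[
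\Omega:=\{x\mid g_tx\ne Rx\text{ for some }t\}
\]
is nonempty. Note that $R(\Omega)=K\cap\Omega$.

\paragraph{(i) A shrinking semigroup that commutes with the motion.}
Let $\varrho(x):=\sup_t\norm{Rx-g_t0}$, so that $\varrho(g_tx)\le\varrho(x)$. We construct maps $\psi_b\colon\R^n\to K$, $b\ge0$, such that
\begin{equation}\label{eq:psi}
\begin{gathered}
\psi_0=R,\qquad \psi_{b+b'}=\psi_b\psi_{b'},\qquad \psi_bg_t=g_t\psi_b,\\
\operatorname{Lip}(\psi_b)\le\e^{-b},\qquad \norm{\psi_bx-\psi_{b'}x}\le|b-b'|\,\varrho(x).
\end{gathered}
\end{equation}
For $k\ge1$, consider the maps $f\colon\R^n\to\R^n$ with $\operatorname{Lip}(f)\le1-1/k$ and $\norm{fx-Rx}\le\varrho(x)/k$ for all $x$. They form a convex set, which is compact for locally uniform convergence and contains $(1-1/k)R+R(0)/k$. Each transformation $f\mapsto g_tfg_{-t}$ maps this set continuously into itself.

By the Schauder--Tychonoff theorem, the transformation with $t=2^{-i}$ has a fixed point. A limit point $f_k$ of these fixed points as $i\to\infty$ is fixed for all positive dyadic $t$, hence for all $t\ge0$. Thus $f_k=Rf_kR$, and $f_k$ commutes with every $g_t$. Moreover $\norm{f_k^{i+1}Rx-f_k^iRx}\le\varrho(x)/k$. By the Arzel\`a--Ascoli argument, a subsequence of $f_k^{\lfloor kb\rfloor}R$ converges locally uniformly in $(b,x)$. Its limit satisfies~\eqref{eq:psi}.

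\paragraph{(ii) An approximate retraction.}
For $s\in\left]0,1\right[$ put $\eps:=s^{3/2}$. For $a\in[0,1]$ and $b\ge0$, let $J_{s,a,b}(y)$ be the unique solution $x$ of
\begin{equation}\label{eq:resolvent}
x=\psi_bz,\qquad z=(1-\eps)R\bigl(a\,g_sx+(1-a)\,g_{-s}x\bigr)+\eps y.
\end{equation}
By the contraction principle, $J_{s,a,b}$ is well defined, nonexpansive, and continuous in $(a,b)$. Its values lie in $K$.

Let $y\in K$, $x=J_{s,1/2,0}(y)$ and $e(t):=\norm{x-g_ty}$. The function $e$ is bounded, and~\eqref{eq:resolvent} gives
\[
e(t)\le(1-\eps)\,\frac{e(t-s)+e(t+s)}2+\eps\norm{y-g_ty}.
\]
We iterate this inequality, in the spirit of Chernoff's estimate~\cite{Che}. The result is $\norm{x-y}\le\mathbb{E}\norm{y-g_\Theta y}$, where $\Theta$ is a symmetric random walk with steps $\pm s$, stopped at an independent geometric time of mean at most $1/\eps$. Since $\mathbb{E}\Theta^2\le s^2/\eps\to0$, we get $x\to y$ as $s\to0$.

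From now on, $s$ runs through a sequence tending to zero along which $J_{s,1/2,0}$ converges locally uniformly. The limit $\widetilde R$ is a nonexpansive retraction onto $K$. Let $d$ be the largest rank that $D\widetilde R$ attains on a set of positive measure in the nonempty open set $\widetilde R^{-1}(\Omega)$. We claim that
\begin{equation}\label{eq:rank}
\rank D\Psi\le d\ \text{ a.e., for every locally Lipschitz map $\Psi$ from an open subset of $\R^m$ into } K\cap\Omega.
\end{equation}
Indeed, work on a relatively compact open subset of the domain. By Fubini's theorem, for a.e.\ small $\xi\in\R^n$ the minors of order $d+1$ of the Jacobian of $\widetilde R(\Psi+\xi)$ vanish a.e. These maps converge to $\Psi$ as $\xi\to0$, and weak continuity of minors gives~\eqref{eq:rank}.

\paragraph{(iii) Choice of a point.}
Below, $c$ and $C$ are positive constants independent of $s$, and $s$ is small. Choose a minor $\Delta$ of order $d$ and a test function $\chi$ supported in $\widetilde R^{-1}(\Omega)$ such that $\int\chi\,\Delta(D\widetilde R)\ne0$. Let $(a,b)$ be close enough to $(1/2,0)$, depending on $s$, with $1/3<a<2/3$ and $b>0$, and write $J:=J_{s,a,b}$. By weak continuity, $|\Delta(DJ)|\ge c$ on a subset of the support of $\chi$ of positive measure. Moreover, $J$ maps this support into a compact set $\Gamma\subset K\cap\Omega$ that does not depend on $s$.

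Consider the locally Lipschitz maps
\[
H(b,z):=\psi_bz,\qquad H_\pm:=g_{\pm s}H,\qquad N(a,b,z):=R\bigl(aH_++(1-a)H_-\bigr).
\]
In~\eqref{eq:resolvent}, $y$ and $z$ are related by $z=(1-\eps)N(a,b,z)+\eps y$. For fixed $(a,b)$ this is a bi-Lipschitz change of variables of $\R^n$, because $N$ is nonexpansive in $z$. By Fubini's theorem and~\eqref{eq:rank}, we can therefore choose $(a,b,z)$, with its corresponding $y$ in the support of $\chi$, so that:
\begin{itemize}
\item $H$, $H_\pm$ and $N$ are differentiable there, jointly in their variables, and $J$ is differentiable at $y$;
\item $x:=H(b,z)=J(y)$ lies in $\Gamma$, and the range $Y$ of the joint Jacobian $DH(b,z)$ has dimension at most $d$;
\item $U:=DJ(y)$ satisfies $|\Delta(U)|\ge c$.
\end{itemize}
Put $w:=g_sx-g_{-s}x$. We have
\begin{equation}\label{eq:wlower}
\norm{w}\ge cs.
\end{equation}
To see this, note that each point of $\Gamma$ has a neighborhood on which $\norm{g_tx-Rx}$ is bounded away from zero, for some fixed $t>0$. With $i=\lfloor t/(2s)\rfloor$ we have $\norm{g_{2si}x-Rx}\le i\norm{w}$. Continuity in $t$ and compactness of $\Gamma$ give~\eqref{eq:wlower}.

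\paragraph{(iv) The two Jacobians agree up to $O(\eps)$.}
By Lemma~\ref{lem:chain}, $DH_\pm=L_\pm DH$ for some $L_\pm\in\mcS$. Put $E:=D_zH\in\mcS$ and $L:=aL_++(1-a)L_-$. For small $s$ the point $aH_++(1-a)H_-$ is close to $\Gamma$, so it lies in $\Omega$. By~\eqref{eq:rank}, $\rank DR\le d$ a.e.\ on $\Omega$. Lemma~\ref{lem:chain} thus gives a convex combination $\bar Q$ of matrices in $\mcS$ of rank at most $d$ such that
\[
D_zN=\bar QLE,\qquad \partial_aN=\bar Qw.
\]
The change of variables has an invertible derivative at $z$, so we may differentiate~\eqref{eq:resolvent} with respect to $y$. This yields
\[
U=(1-\eps)E\bar QLU+\eps E.
\]
The range of $U$ is contained in that of $E$, which is contained in $Y$. Since $\rank U\ge d$, these three spaces coincide and have dimension $d$. The bounds $\norm{U}\le1$ and $|\Delta(U)|\ge c$ imply that every $u\in Y$ equals $U\xi$ with $\norm{\xi}\le C\norm{u}$. As $\norm{U-E\bar QLU}\le2\eps$, we conclude that
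\begin{equation}\label{eq:trace}
\tr\bigl((I-E\bar QL)|_Y\bigr)\le C\eps.
\end{equation}

Let $j$ norm $w$. The curve $a'\mapsto N(a',b,z)$, $a'\in[0,1]$, is $\norm{w}$-Lipschitz and joins $g_{-s}x$ to $g_sx$. Hence $j^\top N$ has constant slope $\norm{w}$ in $a'$, and $j^\top\bar Qw=\norm{w}$. This value is the largest possible over $\mcS$, so it is attained by every matrix that has positive weight in $\bar Q$. At least one of these matrices also satisfies~\eqref{eq:trace}. We thus have $Q\in\mcS$ with
\[
\rank Q\le d,\qquad j^\top Qw=\norm{w},\qquad \tr\bigl((I-EQL)|_Y\bigr)\le C\eps.
\]

The matrices $A_\pm:=EQL_\pm$ belong to $\mcS$ and map into $Y$. The traces of $(I-A_\pm)|_Y$ are nonnegative, and their average with weights $a$ and $1-a$ is at most $C\eps$. Lemma~\ref{lem:trace} now gives
\[
\norm{(I-A_\pm)|_Y}\le C\eps\le\tfrac12.
\]
In particular $QL_+$ is injective on $Y$, so $QL_+Y$ is the whole range of $Q$. For $v=QL_+u$ with $u\in Y$ we have $\norm{Ev}=\norm{A_+u}\ge\norm{u}/2\ge\norm{v}/2$. Therefore
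\begin{equation}\label{eq:agree}
\norm{Q(L_+-L_-)u}\le2\norm{(A_+-A_-)u}\le C\eps\norm{u}\qquad\text{for all }u\in Y.
\end{equation}

\paragraph{(v) Contradiction.}
Let $u:=\partial_bH\in Y$. Since $z$ stays bounded,~\eqref{eq:psi} gives $\norm{u}\le\varrho(z)\le C$. For $\beta\ge0$,~\eqref{eq:psi} also gives
\[
j^\top Q\bigl(H_+(b+\beta,z)-H_-(b+\beta,z)\bigr)\le\norm{\psi_\beta g_sx-\psi_\beta g_{-s}x}\le\e^{-\beta}\norm{w},
\]
with equality at $\beta=0$. Differentiating at $\beta=0$, we find $j^\top Q(L_+-L_-)u\le-\norm{w}$. With~\eqref{eq:wlower} and~\eqref{eq:agree}, this yields $cs\le\norm{w}\le Cs^{3/2}$, which is false for small $s$.
\end{proof}

We can now prove the main result.

\begin{thm}[Euclidean planes are the only obstruction]\label{thm:main}
For a norm on $\R^n$, the following statements are equivalent. In \textup{(ii)--(iv)}, $F$ ranges over all weakly contracting maps with $\mcZ\ne\emptyset$, and $C$ depends only on the norm.
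\begin{enumerate}
\item There is no $1$-complemented Euclidean plane.
\item There is $C$ such that every $F$ has a $C$-potential.
\item There is $C$ such that, for every $F$, every solution of $\dot x=F(x)+u(t)$ on $[0,T]$ satisfies
\[
\int_0^T\norm{F(x(t))}\,dt\le C\Bigl(\dist(x(0),\mcZ)+\int_0^T\norm{u(t)}\,dt\Bigr).
\]
\item There is $C$ such that, whenever $F$ is $\ell$-Lipschitz and $0<h\le1/(C\ell)$, the Euler iterates~\eqref{eq:euler} converge to an equilibrium along a path of length at most $C\dist(x_0,\mcZ)$.
\end{enumerate}
When they hold, the potential can be taken to be $CW$, and Corollary~\ref{cor:gradient} and Theorem~\ref{thm:disc} apply with constants that depend only on the norm.
\end{thm}
\begin{proof}
Assume (i). By Theorem~\ref{thm:width}, statement (ii) follows if there is an $M$ for which every weakly contracting map is $M$-settling. Suppose there is none. After translating and rescaling space and time, for each $k\ge2$ there is a nonexpansive flow $\phi^k$ whose trajectory from $0$ has diameter $1$ on $[0,k]$ and diameter greater than $1/2$ on $[k-1,k]$. By~\eqref{eq:shift}, there is $s_k\in\left]0,1\right]$ with
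\[
\norm{\phi^k_{s_k}(\phi^k_t(0))-\phi^k_t(0)}\ge\tfrac12\qquad\text{for all }t\in[0,k-1].
\]
The nonexpansive maps $g$ with $\norm{g(0)}\le1$ form a compact metrizable space under locally uniform convergence. Composition of nonexpansive maps is jointly continuous. Fix a free ultrafilter on the indices $k$, and take the limits along it of $\phi^k_{t_k}$, for all bounded sequences $t_k\ge0$. The closure $\mathcal G$ of the set of these limits is a compact commutative semigroup in which every element has roots of all orders. The element $\bar g:=\lim\phi^k_{s_k}$ satisfies $\norm{\bar g(g(0))-g(0)}\ge1/2$ for every $g\in\mathcal G$.

A compact commutative semigroup contains an idempotent $R$ such that $R\mathcal G$ is a compact group with identity $R$~\cite{Num}. Here this group is divisible, and it is nontrivial because $\bar gR\ne R$. Its character group is thus nontrivial and torsion-free, so it admits a nonzero homomorphism $\omega$ into $\R$. By Pontryagin duality, the relations $\chi(g_t)=\e^{\iu t\omega(\chi)}$, for all characters $\chi$, define a nonconstant continuous one-parameter subgroup $g_t$ of $R\mathcal G$. This contradicts Lemma~\ref{lem:rigid} and proves (ii).

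Statement (ii) implies (iii) by~\eqref{eq:sandwich} and~\eqref{eq:diss}. It implies (iv) by Theorem~\ref{thm:disc}.

Finally, suppose that (i) fails. Let $\Pi\in\mcS$ project onto a Euclidean plane, which we identify isometrically with $\mathbb C$. For small $\theta>0$, the map $F(x):=\e^{\iu\theta}\Pi x-x$ is $2$-Lipschitz and weakly contracting, and $F(0)=0$. On the plane it acts as multiplication by $\lambda:=\e^{\iu\theta}-1$, and $\operatorname{Re}\lambda=-|\lambda|^2/2$. The trajectory from a unit vector of the plane has length $2/|\lambda|$. For $0<h<1$ we have $|1+h\lambda|^2=1-h(1-h)|\lambda|^2$, so the Euler path has length
\[
\frac{h|\lambda|}{1-|1+h\lambda|}\ge\frac1{|\lambda|}.
\]
Both lengths are unbounded as $\theta\to0$. Hence (iii) and (iv) fail.
\end{proof}

\section{Examples and Applications}
We apply the results to (i) weighted $\ell_p$ norms and (ii) the PI--PGD.

\subsection{Weighted \texorpdfstring{$\ell_p$}{lp} Norms}\label{sec:lp}
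Every plane section of a polytope is a polygon, so all polyhedral norms satisfy Theorem~\ref{thm:main}(i). This includes $\norm{Px}_1$ and $\norm{Px}_\infty$ for invertible $P$. For $1<p<\infty$, the range of a norm-one projection in $\ell_p$ is isometric to an $\ell_p$ space~\cite[Theorem~2.a.4]{LT}. Hence $\norm{Px}_p$ satisfies (i) for every $p\ne2$.

In these norms the Euler map need not be nonexpansive. For example, the invertible matrix $A=\left[\begin{smallmatrix}-1&-4\\8&-4\end{smallmatrix}\right]$ from~\cite{DuS} gives
\[
\frac14\frac{d}{dt}\norm{x}_4^4=-(x_1^2+2x_1x_2-2x_2^2)^2\qquad\text{along }\dot x=Ax.
\]
At a nonzero $x$ where the right-hand side vanishes, strict convexity gives $\norm{x+hAx}_4>\norm{x}_4$ for every $h>0$.

For $p=2$, convergence itself fails.

\begin{pro}[Divergence for every step size]\label{pro:diverge}
Suppose that a matrix $A$ with $\mu(A)\le0$ has a nonzero imaginary eigenvalue. Then $F(x):=Ax-x/(1+\norm{x})$ is globally Lipschitz, weakly contracting, and strongly contracting on every ball centered at its equilibrium $0$. For every $h>0$, the iteration~\eqref{eq:euler} has unbounded orbits.
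\end{pro}
\begin{proof}
For a.e.\ $x$, with $j$ norming $x$,
\[
DF(x)=A-\frac{I}{1+\norm{x}}+\frac{xj^\top}{(1+\norm{x})^2}.
\]
Thus $\norm{DF(x)}\le\norm{A}+2$ and $\mu(DF(x))\le-(1+\norm{x})^{-2}$. Identify with $\mathbb C$ an invariant plane on which $A$ acts as $\iu\omega$, with $\omega\ne0$. An Euler step multiplies a point $z$ of this plane by $1+\iu h\omega-h/(1+\norm{z})$. The modulus of this factor tends to $\sqrt{1+h^2\omega^2}>1$ as $z\to\infty$, so orbits that start far enough away diverge.
\end{proof}

Theorem~\ref{thm:disc}, Theorem~\ref{thm:main} and Proposition~\ref{pro:diverge} give the following answer to the question in~\cite{CRBR}.

\begin{cor}[Globally weakly and locally strongly contracting dynamics]
Let $n\ge2$ and $1\le p\le\infty$. Consider the Lipschitz dynamics that are weakly contracting in a given weighted $\ell_p$ norm and have a locally exponentially stable equilibrium. Each of them admits a step size for which forward Euler converges globally if and only if $p\ne2$. In that case every $h\le1/(10C\ell)$ works, where $\ell$ is the Lipschitz constant and $C=C(n,p)$, and the convergence is linear--exponential.
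\end{cor}

\subsection{The PI Proximal-Gradient Dynamics}
Consider the problem of minimizing $f(x)+g(x)$ subject to $Ax=b$. Here $f$ is $\rho$-strongly convex and $L$-smooth, $g$ is convex, closed and proper, and $A\in\R^{m\times n}$. With equal proportional and integral gains $k>0$ and with $0<\gamma\le1/L$, the PI--PGD of~\cite{CRBR} reads
\begin{equation}\label{eq:pipgd}
\dot x=-x+\prox_{\gamma g}(y),\qquad \dot\lambda=k\bigl(A\prox_{\gamma g}(y)-b\bigr),\qquad y:=x-\gamma\bigl(\nabla f(x)+A^\top\lambda\bigr).
\end{equation}
Its vector field $F$ is globally Lipschitz. As in~\cite{CRBR}, we use the norm induced by
\[
\langle(x,\lambda),(x',\lambda')\rangle:=\tfrac k\gamma\,x^\top x'+\lambda^\top\lambda'.
\]

\begin{pro}[The PI--PGD settles]
The dynamics~\eqref{eq:pipgd} is weakly contracting and $M$-settling for every integer $M\ge5+24/(\gamma\rho)$. If it has an equilibrium, it therefore has a $C$-potential, with $C$ depending only on $n+m$ and $\gamma\rho$. In particular, inequality~\eqref{eq:diss}, Corollary~\ref{cor:gradient} and Theorem~\ref{thm:disc} apply to it.
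\end{pro}
\begin{proof}
We show that $-F$ is angle-bounded, a notion studied in~\cite{BH}, and then prove a version of Baillon's smoothing estimate for such operators.

By Lemma~\ref{lem:chain}, at a.e.\ point the Jacobian $J$ of $F$ acts on $u=(\xi,\eta)$ by
\[
Ju=(-\xi+G\zeta,\ kAG\zeta),\qquad \zeta:=(I-\gamma B)\xi-\gamma A^\top\eta,
\]
for symmetric matrices $0\preceq G\preceq I$ and $\rho I\preceq B\preceq LI$. Hence
\[
\langle u',Ju\rangle=\frac k\gamma\Bigl(-\xi'^\top\xi-\zeta'^\top G\zeta+\xi'^\top(2I-\gamma B)G\zeta\Bigr).
\]
Put $N(u)^2:=\xi^\top\xi+\zeta^\top G\zeta$ and $q(u):=-\langle u,Ju\rangle$. Since $G^2\preceq G$ and $\norm{2I-\gamma B}_2\le2-\gamma\rho$, we have $q(u)\ge\frac{k\rho}2N(u)^2$ and $|\langle u',Ju\rangle|\le\frac{3k}\gamma N(u')N(u)$. Therefore
\begin{equation}\label{eq:angle}
q\ge0,\qquad |\langle u',Ju\rangle|\le\kappa\sqrt{q(u')q(u)},\qquad \kappa:=6/(\gamma\rho).
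\end{equation}

Next we claim that, for all states $z,z'$ and all $T>0$,
\begin{equation}\label{eq:smoothing}
T\norm{F(\phi_T(z))}\le T\norm{F(z')}+\kappa\norm{z-z'}.
\end{equation}
By the Cauchy--Schwarz inequality,~\eqref{eq:angle} is preserved by averaging $J$. Mollifying, we may thus assume that $F$ is smooth. Let $v(t):=F(\phi_t(z))$, $u(t):=D\phi_t(z)u_0$ and $\Lambda(z):=\int_0^Tt\norm{v(t)}^2dt$. Both $u$ and $v$ solve the variational equation. Hence $\int_0^Tq(u)\,dt\le\norm{u_0}^2/2$ and, after an integration by parts, $\int_0^Tt^2q(v)\,dt\le\Lambda(z)$. It follows that
\[
|D\Lambda(z)u_0|=2\Bigl|\int_0^Tt\,\langle v,Ju\rangle\,dt\Bigr|\le\kappa\norm{u_0}\sqrt{2\Lambda(z)}.
\]
So $\sqrt{2\Lambda}$ is $\kappa$-Lipschitz. Since $T\norm{F(\phi_T(z))}\le\sqrt{2\Lambda(z)}\le T\norm{F(z)}$, this proves~\eqref{eq:smoothing}.

Let $z'$ solve $z'=z+TF(z')$; it exists by~\cite[Theorem~17]{DJPB}. Put $\delta:=\norm{z-z'}$, $z(t):=\phi_t(z)$ and $D:=\diam z([0,T])$. Weak contraction gives
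\[
\frac12\frac d{dt}\norm{z(t)-z'}^2\le\langle F(z'),z(t)-z'\rangle\le\frac{\delta D-\delta^2}T.
\]
The integral of the left-hand side over $[0,T]$ is at least $-\delta D$, so $\delta\le2D$. By~\eqref{eq:smoothing}, $T\norm{F(z(T))}\le2(1+\kappa)D$. Applying this bound at time $T-T/M$ shows that the arc over $[T-T/M,T]$ has length at most $2(1+\kappa)D/(M-1)$. This is at most $D/2$ when $M\ge5+4\kappa$.
\end{proof}

\section{Discussions and Conclusions}
We showed that weak contraction implies a uniform stability margin precisely when the norm has no $1$-complemented Euclidean plane. The margin is certified by one explicit function, the mean width of the forward orbit. It yields a gradient structure, a finite $L^1$ gain, and the convergence of explicit, inexact and delayed implementations. In the remaining norms, an individual system has such a margin precisely when it settles, as the PI--PGD does.

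Two questions remain open. First, the constants are not practical. The constant in Theorem~\ref{thm:width} is explicit but grows very quickly with $n$, and the settling constant in Theorem~\ref{thm:main} comes from a compactness argument. Second, the necessity part of Theorem~\ref{thm:main} concerns uniform bounds. We proved actual divergence of forward Euler only under the hypothesis of Proposition~\ref{pro:diverge}. This decides the question for all weighted $\ell_p$ norms, but not for a norm that has a $1$-complemented Euclidean plane and fails that hypothesis.

\appendix
\section{Instrumental Results}
The first lemma is a form of Clarke's chain rule~\cite{Cla}. We include a proof of the version used above.

\begin{lem}[Chain rule]\label{lem:chain}
Let $g\colon\R^n\to\R^n$ be Lipschitz. Suppose that $\Psi$ and $g\circ\Psi$ are differentiable at $p\in\R^m$, and that $Dg$ belongs to a compact set $\mathcal C$ a.e.\ near $\Psi(p)$. Then $D(g\circ\Psi)(p)=Q\,D\Psi(p)$ for some $Q$ in the convex hull of $\mathcal C$.
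\end{lem}
\begin{proof}
Let $g_\delta$ be a mollification of $g$ at scale $\delta^2$. Uniformly in $\alpha\in[0,1]^m$,
\[
g_\delta\bigl(\Psi(p)+\delta D\Psi(p)\alpha\bigr)=g(\Psi(p))+\delta D(g\circ\Psi)(p)\alpha+o(\delta).
\]
Let $Q_\delta$ be the average over $\alpha$ of $Dg_\delta$ at these points. For small $\delta$ it lies in the convex hull of $\mathcal C$. Integrating first in $\alpha_i$ shows that the $i$th columns of $Q_\delta D\Psi(p)$ and $D(g\circ\Psi)(p)$ differ by $o(1)$. Any limit point of $Q_\delta$ as $\delta\to0$ has the required property.
\end{proof}

The second lemma is the only place where the absence of Euclidean planes is used. The first step of its proof is essentially due to Lyubich~\cite{Lyu}.

\begin{lem}[Trace inequality]\label{lem:trace}
Assume that there is no $1$-complemented Euclidean plane. Then there is $C$ such that, for every $A\in\mcS$ and every $A$-invariant subspace $Y$,
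\[
\norm{(I-A)|_Y}\le C\tr\bigl((I-A)|_Y\bigr).
\]
\end{lem}
\begin{proof}
We first show that $\e^{\iu}$ is not an eigenvalue of any $A\in\mcS$. Suppose it is, and let $Y_0$ be the real spectral subspace of the eigenvalues of $A$ of modulus one. These eigenvalues are semisimple, so a subsequence of the powers of $A$ converges to the spectral projection onto $Y_0$. This projection has norm one, and $A|_{Y_0}$ is an isometry of infinite order. The linear isometries of $Y_0$ thus form an infinite compact Lie group, which contains a one-parameter group $\e^{tB}$ with $B\ne0$.

The operator $B$ is semisimple with imaginary spectrum. Let $\omega>0$ be its spectral radius. Bernstein's inequality, applied to the trigonometric sums $t\mapsto j^\top\e^{tB}x$, gives $\norm{B}\le\omega$. Hence the powers of $-B^2/\omega^2$ converge to a norm-one projection onto $Y_1:=\ker(B^2+\omega^2I)$. Taking $B/\omega$ as multiplication by $\iu$ makes $Y_1$ a complex normed space. By the complex Hahn--Banach theorem, any complex line in $Y_1$ is the range of a norm-one projection of $Y_1$. Composing the three projections exhibits a $1$-complemented Euclidean plane, a contradiction.

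Next, there is $C_1$ such that $|1-\lambda|\le C_1(1-\operatorname{Re}\lambda)$ for every eigenvalue $\lambda$ of every matrix in $\mcS$. Otherwise there would be matrices $A_k\in\mcS$ with eigenvalues $\lambda_k\ne1$ such that $(\lambda_k-1)/|\lambda_k-1|\to\iu$. The matrices $\exp\bigl((A_k-I)/|\lambda_k-1|\bigr)$ belong to $\mcS$, and a limit point of them would have the eigenvalue $\e^{\iu}$.

Finally, consider the pairs consisting of a nonzero subspace $Y$ and an operator $B$ on $Y$ with $\norm{B}=1$ and $\norm{\e^{tB}}\le1$ for $t\ge0$. They form a compact set. No such $B$ is nilpotent, since $\e^{tB}$ would then be a bounded nonconstant polynomial. The spectral radius of $B$ is therefore at least some $c_1>0$. Applying this to the normalization of $(A-I)|_Y$, when that operator is nonzero, we obtain
\[
c_1\norm{(I-A)|_Y}\le\max_\lambda|1-\lambda|\le C_1\sum_\lambda(1-\operatorname{Re}\lambda)=C_1\tr\bigl((I-A)|_Y\bigr),
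\]
where $\lambda$ runs through the eigenvalues of $A|_Y$ with multiplicity.
\end{proof}

\end{document}
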